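# The Price of Forking: The Computational Cost of Learning Many-to-One Mappings from Unpaired Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycle-consistent training with a latent variable aims to learn a many-to-one mapping from two unpaired samples. The guarantee that motivates it assumes that a distribution-matching constraint has already been solved. We study the cost of solving it for an affine surjection $\mathbb R^d\to\mathbb R^k$ whose data have generic moments up to an even order $p\ge4$. Up to logarithmic factors, the mapping is learnable from polynomially many samples exactly when $k^{p-1}\gtrsim d$. Throughout this region we learn it in time $\exp(\widetilde O((d/k)^{p/(p-2)}))$, whereas exhaustive search takes $\exp(\widetilde O(kd))$. We prove a lower bound with the same exponent for low-degree polynomials, even when both marginal distributions are known exactly. The cost is thus governed by the compression ratio. All three results extend to partially matched domains. The algorithm is a semidefinite program whose noise variance obeys an exact identity. Through this identity it also separates content from generic style for an arbitrary, sufficiently non-Gaussian content distribution.

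## 1 Introduction

Let $x\in\mathbb R^d$ and $y\in\mathbb R^k$ be related by a many-to-one mapping, as a sentence is related to the knowledge graph it describes. Suppose that we have samples from each domain but no matched pairs. Guo et al. [1] proposed CycleCVAE for this situation. It attaches a latent variable to the one-to-many direction, so that the surjection becomes an implicit bijection. Their analysis concerns the model

$$x=Ay+Bu+c,\tag{1}$$

in which the content $y$ and the unobserved style $u$ are uncorrelated. They show that all local minima of their objective recover the ground truth, subject to the constraint that the predicted $\hat y$ has the same distribution as $y$.

However, under their assumptions every feasible point already computes the correct mapping $x\mapsto y$. The result therefore leaves open whether that mapping can be found. Dropping the bijection matters here. When $k=d$, one can compute a matrix from the higher moments of each whitened domain and align the eigenvectors. When $k<d$, contracting a moment of $x$ also sums over the style directions, and the two spectra no longer agree.

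In Section 3 we formulate a generic version of (1) and develop a convex relaxation for it. Section 4 shows that its difficulty is described by one quantity,

$$\Lambda\triangleq\left(\kappa^{p}/\rho^{4}\right)^{1/(p-2)},\qquad \kappa\triangleq d/k,\tag{2}$$

where $p$ is the highest informative moment and $\rho\in(0,1]$ measures how well the domains match. Up to logarithmic factors:

- If $\Lambda<kd$, the mapping can be learned in time $e^{\Lambda}$.
- Polynomials of degree below $\Lambda$ cannot even detect that the domains are related.
- If $\Lambda>kd$, no method can learn the mapping from polynomially many samples.

For example, take $p=4$, $\rho=1$ and $k=d^{0.9}$. The running time is $\exp(\widetilde O(d^{0.2}))$, compared with $\exp(\widetilde O(d^{1.9}))$ for exhaustive search. All proofs are in the supplementary materials.

## 2 Related Work

**Identifiability from Unpaired Data.** Conditions under which marginals determine a mapping are known for linear maps [2], shared linear components [3, 4], and some nonlinear settings [5, 6]. Most of these results describe the solutions of a matching problem without bounding the cost of finding one. The method of [3] reduces to ICA by assuming independent components. More generally, independence of content and style makes the cumulants of $x$ block diagonal, which independent subspace analysis exploits [7]. In our model they are only uncorrelated, as in [1], and $x$ alone carries no information about the split.

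**Algorithms for Alignment.** Chizewer et al. [8] give polynomial-time algorithms for orthogonal isomorphism of random tensors, a bijective problem. Other work assumes that the two samples are shuffled copies of matched pairs. Niu, Schramm and Xu [9] recover such pairs at sufficiently large constant correlation, and Gong, Wu and Xu [10] study statistical limits for $k=1$. Closest to our question, Li [11] identifies $\kappa$ as the relevant parameter for shuffled regression. He proves failure of degree $o(\kappa^{1/4})$ and conjectures that the threshold is $\Theta(\kappa)$. Our main model has no hidden pairs, but our method also proves the hardness half of this conjecture up to logarithms.

**Techniques.** Lifting a tensor problem to many symmetric copies comes from work on tensor PCA [12, 13], sharpened in [14]. Symmetric extensions with constraints on marginals come from quantum information [15, 16]. What we add is the variance identity (7), which controls the lifted problem at every level up to $kd$. The lower bounds use the low-degree framework [17], applied to invariant tensor problems in [18], together with a truncation in the spirit of [19].

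## 3 Model Development

We first specify the data distribution, then derive the relaxation and the resulting inference procedure.

Fix an even integer $p=2s\ge4$ and a constant $b\ge p+1$. Let $1\le k<d$ and $L\triangleq\log d$. Limits are taken as $d\to\infty$. Constants $C$ and those implied by $O(\cdot)$ and $\lesssim$ may depend on $p$ and $b$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### 3.1 Generic Affine Surjections

Let $H_j(w)=\mathbb E_g(w+\mathrm ig)^{\otimes j}$, with $g$ standard normal, be the Hermite tensors. A *standard Gaussian tensor* of order $j$ is $\sqrt{j!}$ times the orthogonal projection of an i.i.d. $\mathcal N(0,1)$ array onto the symmetric tensors.

**Definition 1 (Generic Affine Surjective Model).** Let $\delta,\rho\in[d^{-b},1]$ be known. Source samples follow (1), where $[A,B]\in\mathbb R^{d\times d}$ is invertible and $w=(y,u)$. Target samples are independent draws of a vector $y'\in\mathbb R^k$.

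For $3\le j\le p$, draw independent standard Gaussian tensors $G_j$ on $\mathbb R^d$ and $Z_j$ on $\mathbb R^k$, and set $G_j=Z_j=0$ for $j=1,2$. The laws of $w$ and $y'$ may depend on these tensors in any way such that, with probability $1-o(1)$, we have $\mathbb E|w|^{2p},\mathbb E|y'|^{2p}\le d^b$ and

$$\mathbb EH_j(w)=\delta G_j,\qquad \mathbb EH_j(y')=\delta\big(\rho\,G_j|_y+\sqrt{1-\rho^2}\,Z_j\big)\qquad(1\le j\le p),$$

up to Frobenius error $e^{-\sqrt d}$. Here $G_j|_y$ is the restriction to the content coordinates.

The cases $j=1,2$ say that $y$ and $u$ are centered, white and uncorrelated. Taking $\rho=1$ and $y'$ distributed as $y$ gives the setting of [1], with genericity in place of their asymmetry assumption. Smaller $\rho$ describes corpora that are only partly comparable.

In whitened coordinates the ground truth is a $k\times d$ matrix $D$ with $DD^\top=I$. The Hermite moments of the two domains, divided by $\delta$, are then

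$$T_j\ \text{(standard Gaussian)}\qquad\text{and}\qquad S_j=\rho D^{\otimes j}T_j+\sqrt{1-\rho^2}\,Z_j.\tag{3}$$

Our lower bounds concern the **canonical instance**. Here $\delta=d^{-p-1}$, $c=0$, and $[A,B]$ is Haar orthogonal. The density of $x$ relative to the standard normal is proportional to

$$\Big(1+\delta\sum_{j=3}^p\langle T_j,H_j(x)\rangle/j!\Big)_+,$$

and that of $y'$ is defined in the same way from the $S_j$.

With probability $1-o(1)$, the truncation is inactive on the ball of radius $2\sqrt d$, since $\|T_j\|_F$, $\|S_j\|_F$ and $\|H_j\|_F$ are $O(d^{j/2})$ there. The complement has mass $e^{-\Omega(d)}$, so Hermite orthogonality verifies Definition 1. When $\rho=1$, the laws of $y'$ and $Dx$ agree up to $e^{-\Omega(d)}$ in total variation.

### 3.2 A Semidefinite Relaxation of Moment Matching

Write $S=S_p$ and $T=T_p$, flattened when convenient to symmetric matrices of sizes $k^s$ and $d^s$. We would like to maximize $\langle S,Q^{\otimes p}T\rangle$ subject to $QQ^\top=I$.

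To relax this problem, take $s$ groups of $\ell$ *sites*. Each site is a copy of $\mathbb R^k\otimes\mathbb R^d$, whose two factors we call its $y$-register and its $x$-register. A *state* is a positive semidefinite matrix $\Psi$ of trace one on the tensor product of all sites. We write $\langle M\rangle_\Psi=\operatorname{tr}(M\Psi)$, and $\Psi_R$ for the partial trace onto a set $R$ of registers.

Let $\mathcal K_\ell$ consist of the states with two properties:

- **Symmetry.** $\pi\Psi=\Psi$ for every permutation $\pi$ of the sites within a group.
- **Spread.** $\Psi_R\preceq k^{-|R|}I$ for every set $R$ of at most $p$ registers that lie in distinct sites.

If $R$ contains only $y$-registers, comparing traces shows that $\Psi_R=k^{-|R|}I$. The relaxation is

$$\max_{\Psi\in\mathcal K_\ell}\ \langle S\otimes T\rangle_\Psi,\tag{4}$$

where $S$ acts on the $y$-registers, and $T$ on the $x$-registers, of the first site of each group.

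If $QQ^\top=I$, placing the unit vector $\operatorname{vec}(Q)/\sqrt k$ at every site gives a feasible state of value $k^{-s}\langle S,Q^{\otimes p}T\rangle$. We denote the state for $Q=D$ by $\Psi^*$.

Since each spread constraint involves at most $p$ registers, violations and suboptimality of size $d^{-C}$ have a negligible effect on the estimates below. We may therefore impose these constraints through penalties of weight $d^{O(1)}$ and use projected subgradient ascent. This takes time $d^{O(\ell)}$.

### 3.3 Inference

1. Center and whiten the source sample, and estimate the tensors in (3) by sample averages.
2. Solve (4) with $\ell=\lceil\Lambda L^2\rceil$.
3. Take a unit top eigenvector of the marginal on the first site. Reshape it to $k\times d$, multiply by $\sqrt k$, and project onto $\{\|Q\|\le1\}$.
4. If $\rho=1$, run projected gradient descent over this set on the matching penalty $\frac12\|Q^{\otimes p}T-S\|_F^2$. Keep whichever of $\pm Q$ better matches the third moments.

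The output $\hat h$ is $Q$ composed with the whitening map.

## 4 Formal Analysis

### 4.1 The Cost of Learning a Generic Surjection

Define $\operatorname{risk}(\hat h)=k^{-1}\mathbb E|\hat h(x)-y|^2$, so that the zero map has risk $1+o(1)$. A procedure *weakly learns* if, for some fixed $\varepsilon>0$ and with probability $1-o(1)$, it returns an affine map with $\min_\pm\operatorname{risk}(\pm\hat h)\le1-\varepsilon$.

For two distributions $\mathbb P$ and $\mathbb Q$, let

$$\mathsf{Adv}_N=\sup_{\deg f\le N}\ \mathbb E_{\mathbb P}f\big/\sqrt{\mathbb E_{\mathbb Q}f^2}.$$

If $\mathsf{Adv}_N=1+o(1)$, then the mean of every polynomial of degree $N$ differs between $\mathbb P$ and $\mathbb Q$ by a vanishing fraction of its standard deviation under $\mathbb Q$. This is standard evidence that testing requires time $\exp(\widetilde\Omega(N))$ [17].

**Theorem 2.** *Consider the model of Definition 1, with $\Lambda$ as in (2).*

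*(a) Suppose $\rho^2k^{p-1}\ge dL^p$. The procedure of Section 3.3 uses $d^{O(1)}$ unpaired samples and time $\exp(O(\Lambda L^3))$. With probability $1-o(1)$ it achieves $\min_\pm\operatorname{risk}(\pm\hat h)=o(1)$. If $\rho=1$, it achieves $\operatorname{risk}(\hat h)\le d^{-b}$.*

*(b) In the canonical instance, let $\mathbb P$ be the joint law of $(S_j)_j$ and $(T_j)_j$, and let $\mathbb Q$ be the product of their laws. If $\kappa\ge100$ and $N\le\Lambda/L^{13}$, then $\mathsf{Adv}_N=1+o(1)$. Moreover, under the hypothesis of (a), any weak learner yields a test of $\mathbb P$ against $\mathbb Q$ with vanishing error and polynomial overhead.*

*(c) In the canonical instance, if $\rho^2k^{p-1}=o(d/L)$, then no procedure weakly learns from $d^{O(1)}$ samples, whatever its running time.*

Note that $\Lambda/(kd)=\big(d/(\rho^2k^{p-1})\big)^{2/(p-2)}$. Hence the running time in (a) reaches that of exhaustive search at the point where (c) takes over.

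### 4.2 Arbitrary Content Distributions

The step that is specific to surjections is finding the content subspace, after which a bijective problem remains. This step needs no randomness in the content.

For a nonzero symmetric tensor $S$ of order $p$, let $S_{(1)}$ be its $k\times k^{p-1}$ unfolding. Define

$$\Gamma\triangleq S_{(1)}S_{(1)}^\top/\|S\|_F^2,\qquad \omega_\ell\triangleq(kd/\ell)^{p/4}\sqrt{\ell L}.$$

**Theorem 3.** *Fix any such $S$, any $D$ with $DD^\top=I$, any $\ell\le kd$, and $\eta\in(0,1)$. Let*

$$T=(D^\top)^{\otimes p}S+W+E,$$

*where $W$ is a centered Gaussian symmetric tensor with covariance at most $\sigma^2I$. The symmetric tensor $E$ may depend on $W$ and satisfies $\|E\|_F\le\eta\|S\|_F$. Suppose that $\sigma\omega_\ell\le\eta^2\|S\|_F$.*

*Let $\Psi$ solve (4), and let $\widehat\Gamma$ be the marginal of $k^sS\Psi S/\|S\|_F^2$ on the first $x$-register. Then, with probability at least $1-C\eta$,*

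$$\|\widehat\Gamma-D^\top\Gamma D\|_1\le C\sqrt\eta.$$

*If also $\Gamma\succeq(\gamma/k)I$, then the projector $\widehat P$ onto the top $k$ eigenvectors of $\widehat\Gamma$ satisfies $\|\widehat P-D^\top D\|_F^2\le Ck\sqrt\eta/\gamma$.*

Here $W$ represents the moments that involve a style coordinate. The condition on $\Gamma$ says that every content direction takes part in the non-Gaussian structure. For $k=1$, the theorem reduces to the known trade-off for tensor PCA [12, 13].

### 4.3 Shuffled Pairs

One experimental protocol of [1] produces unpaired data by shuffling matched pairs. Compression is an obstacle in this setting too.

**Proposition 4.** *Let $X\in\mathbb R^{n\times d}$ and $Z\in\mathbb R^{n\times k}$ have independent standard normal entries. Under $\mathbb P$, let $Y=\rho\,\Pi XD^\top+\sqrt{1-\rho^2}\,Z$, with $\Pi$ a uniform permutation matrix and $D$ Haar distributed. Under $\mathbb Q$, let $Y=Z$. For all $n$ and $\rho$, polynomials in $(X,Y)$ satisfy $\mathsf{Adv}_N=1+o(1)$ whenever $N\le\kappa/L^9$.*

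### 4.4 Practical Implications

Once the linear part $W_y$ of the forward mapping is known, the affine decoder follows from the covariance $\Sigma$ of $x$, because $A=\Sigma W_y^\top$ and $BB^\top=\Sigma-AA^\top$. Theorem 2(a) therefore supplies the step that the constraint in [1] assumes.

The proof also shows that, when $\rho=1$, gradient descent on the matching penalty converges from any point within a small constant relative error of $D$. Nearly all of the cost lies in reaching that neighborhood. Part (b) indicates that no choice of penalty or architecture avoids this cost on the canonical instance. More data cannot help there, since the tensors determine both distributions.

Several limitations should be kept in mind. The mappings are affine, and the algorithm establishes a complexity bound without being practical. We have not optimized the sample size or the logarithmic factors. Finally, part (b) is a theorem about polynomials. Its extension to all algorithms is conjectural, and that heuristic has known exceptions, notably in noiseless problems (see [11]). Our exponent is the same at $\rho=1/2$ as at $\rho=1$.

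## 5 Conclusion

For generic affine surjections, we have located the statistical limit of unpaired learning and given an algorithm that works all the way to it. Its running time is governed by the compression ratio, with an exponent that matches our low-degree lower bound. Natural next questions are a reduction from a standard hard problem, and the corresponding law for nonlinear or many-to-many mappings.

---

# Supplementary Materials

The remaining sections contain:

1. The variance identity and the noise bound it implies (Section 6).
2. The proof of Theorem 2(a) (Section 7).
3. The proof of Theorem 2(b) and (c) (Section 8).
4. The proofs of Theorem 3 and Proposition 4 (Sections 9 and 10).

## 6 The Noise in the Relaxation

**Lemma 5.** *Let $S$ be any $k^s\times k^s$ matrix and let $\ell\le kd$. Let $W$ be a centered Gaussian $d^s\times d^s$ matrix whose entries have joint covariance at most $\sigma^2I$. Then*

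$$\mathbb E\sup_{\Psi\in\mathcal K_\ell}|\langle S\otimes W\rangle_\Psi|\le C\sigma\,\omega_\ell\,k^{-s}\|S\|_F.$$

*Proof.* The supremum is convex in $W$, so adding an independent centered Gaussian matrix can only increase its expectation. After scaling, we may thus assume that $W$ has i.i.d. standard normal entries.

For $J\in[\ell]^s$, let $S_J$ and $W_J$ act on the sites that $J$ selects, one from each group. By symmetry of $\Psi$,

$$\langle S\otimes W\rangle_\Psi=\sum_{\alpha,\beta\in[d]^s}W_{\alpha\beta}\langle K_{\alpha\beta}\rangle_\Psi,\qquad K_{\alpha\beta}\triangleq\ell^{-s}\sum_JS_J\otimes(e_\alpha e_\beta^\top)_J.\tag{5}$$

*The variance identity.* Suppose $J$ and $J'$ differ in $t$ groups. Let $F^x$ and $F^y$ swap the $x$-registers and the $y$-registers, respectively, of those $t$ pairs of sites. The sum $\sum_{a,a'}(e_ae_{a'}^\top)_j(e_{a'}e_a^\top)_{j'}$ equals $dI$ if $j=j'$, and equals the swap otherwise. Hence

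$$\sum_{\alpha,\beta}K_{\alpha\beta}K_{\alpha\beta}^\top=\ell^{-2s}\sum_{J,J'}d^{\,s-t}\,S_JS_{J'}^\top\otimes F^x.\tag{6}$$

Symmetry gives $F^xF^y\Psi=\Psi$, and so $F^x\Psi=F^y\Psi$. We may therefore replace $F^x$ by $F^y$ when evaluating (6) in the state $\Psi$. Each term then acts only on $s+t\le p$ of the $y$-registers, where the marginal of $\Psi$ is $k^{-s-t}I$.

Write $S=\sum_iS^{(i)}\otimes E_i$, where the $E_i$ are the matrix units on the $t$ differing registers. Taking the trace over the $s+t$ registers gives

$$\operatorname{tr}(S_JS_{J'}^\top F^y)=\sum_{i,i'}\operatorname{tr}(S^{(i)}S^{(i')\top})\operatorname{tr}(E_iE_{i'}^\top)=\|S\|_F^2.$$

There are $\binom st\ell^s(\ell-1)^t$ pairs $(J,J')$ with a given $t$. So for every $\Psi\in\mathcal K_\ell$,

$$\Big\langle\sum_{\alpha,\beta}K_{\alpha\beta}K_{\alpha\beta}^\top\Big\rangle_\Psi=\frac{\|S\|_F^2}{k^{2s}}\Big(\frac{kd+\ell-1}{\ell}\Big)^s\triangleq\nu.\tag{7}$$

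The same holds for $\sum K_{\alpha\beta}^\top K_{\alpha\beta}$, on replacing $S$ by $S^\top$.

*From variance to supremum.* Let $\bar K_{\alpha\beta}$ be the symmetric part of $K_{\alpha\beta}$, and put $X=\sum W_{\alpha\beta}\bar K_{\alpha\beta}$ and $V=\sum\bar K_{\alpha\beta}^2$. Since $\bar K^2\preceq(KK^\top+K^\top K)/2$, we have $\langle V\rangle_\Psi\le\nu$ on $\mathcal K_\ell$.

For a fixed symmetric $H$ and a random symmetric $Y$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$ [20, Corollary 3.3]. Also $\mathbb Ee^{gM}=e^{M^2/2}$ for symmetric $M$ and standard normal $g$. Applying these facts one summand at a time yields, for $\theta>0$,

$$\mathbb E\operatorname{tr}\exp(\pm\theta X-\theta^2V/2)\le(kd)^{s\ell}.$$

By Jensen's inequality, $\mathbb E\max_\pm\lambda_{\max}(\pm\theta X-\theta^2V/2)\le C\ell L$. Evaluating in feasible states,

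$$\mathbb E\sup_{\mathcal K_\ell}|\langle X\rangle_\Psi|\le\theta\nu/2+C\ell L/\theta.$$

Optimizing over $\theta$ gives $C\sqrt{\nu\ell L}$, which is the claimed bound. ∎

## 7 Proof of Theorem 2(a)

We first reduce to the tensors (3), then analyze the relaxation, and finally show that gradient descent refines its output. The hypothesis implies that $k\to\infty$ and $\ell=\lceil\Lambda L^2\rceil\le kd$.

### 7.1 Reduction to moment tensors

Fix any constant $a$. By Chebyshev's inequality and the moment bound, $d^{O(1)}$ samples estimate all moments of $w$ and $y'$ up to order $p$ within $d^{-a}$, with probability $1-o(1)$.

The empirically whitened source sample is $O\widehat\Sigma_w^{-1/2}(w_i-\bar w)$ for some orthogonal matrix $O$. Every step of the procedure is equivariant under $O$, so we may take $O=I$ and $D=[I,0]$.

The Hermite moments of this sample are smooth functions of the empirical moments, with polynomially bounded derivatives near the true values. The estimated tensors are therefore within $\xi$ of (3) in Frobenius norm, where $\xi$ can be made any inverse power of $d$. Likewise,

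$$\operatorname{risk}(\hat h)\le2\|Q-D\|_F^2/k+d^C\xi.$$

### 7.2 Analysis of the relaxation

Let $v=\operatorname{vec}(D)/\sqrt k$ and $P=vv^\top$. From (3),

$$\mathbb E\,S_{a_1\dots a_p}T_{i_1\dots i_p}=\rho\sum_{\pi\in\mathfrak S_p}\prod_{m=1}^pD_{a_m,i_{\pi(m)}}.$$

View each summand as an operator on $s$ sites, with the first $s$ indices of each tensor as row indices. There are three cases.

1. The identity permutation gives $k^sP^{\otimes s}$.
2. Suppose $\pi\ne\mathrm{id}$ preserves the set of row indices. The summand is $k^sv'v''^\top$, where $v'$ and $v''$ are tensor products of $s$ copies of $v$. In at least one of them, some copy of $v$ joins registers in distinct sites. The spread constraint bounds the weight of that vector under $\Psi$ by $k^{-2}$. By Cauchy–Schwarz, the summand contributes at most $k^{s-1}$ in absolute value.
3. Suppose $\pi$ sends $t\ge1$ row indices to column indices. Up to permutations of registers, the summand is the tensor product of $D^{\otimes t}$, $(D^\top)^{\otimes t}$ and a rank-one operator of norm $k^{s-t}$. Its norm is at most $k^{s-1}$.

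Thus, uniformly over $\mathcal K_\ell$,

$$\langle\mathbb E[S\otimes T]\rangle_\Psi=\rho k^s\big(\langle P^{\otimes s}\rangle_\Psi+O(1/k)\big).\tag{8}$$

For the fluctuation, let $(S',T')$ be an independent copy of $(S,T)$. Put $S_\pm=(S\pm S')/\sqrt2$ and $T_\pm=(T\pm T')/\sqrt2$. Then

$$S\otimes T-S'\otimes T'=S_+\otimes T_-+S_-\otimes T_+,$$

and each product on the right has independent factors. Apply Jensen's inequality, and then Lemma 5 conditionally on the first factor. Since $\mathbb E\|S\|_F\lesssim k^s$,

$$\mathbb E\sup_{\mathcal K_\ell}\big|\langle S\otimes T-\mathbb E[S\otimes T]\rangle_\Psi\big|\lesssim\omega_\ell=\rho k^s(\Lambda/\ell)^{(s-1)/2}\sqrt L\le\rho k^sL^{-1/2}.$$

By Markov's inequality, with probability $1-o(1)$ the objective equals $\rho k^s(\langle P^{\otimes s}\rangle_\Psi+o(1))$ uniformly over $\mathcal K_\ell$. The sampling error, at most $d^C\xi$, is absorbed in this bound.

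Since $\langle P^{\otimes s}\rangle_{\Psi^*}=1$, the first-site marginal $\Psi_1$ of the solution satisfies $v^\top\Psi_1v\ge1-o(1)$. It has trace one, so its top eigenvector is within $o(1)$ of $\pm v$. Projection onto $\{\|Q\|\le1\}$ is nonexpansive and fixes $\pm D$. Step 3 therefore returns a matrix with

$$\min_\pm\|Q\mp D\|_F=o(\sqrt k).\tag{9}$$

This proves the first claim of (a).

### 7.3 Local geometry of the matching penalty

Now let $\rho=1$, $F(Q)=Q^{\otimes p}T$ and $f(Q)=\frac12\|F(Q)-F(D)\|_F^2$.

**Lemma 6.** *There is a constant $\varepsilon_0>0$ such that, with probability $1-o(1)$, every $Q=D+\Delta$ with $\|Q\|\le1$ and $\|\Delta\|_F\le\varepsilon_0\sqrt k$ satisfies*

$$\langle\nabla f(Q),\Delta\rangle\ge k^{p-1}\|\Delta\|_F^2/3.$$

*Proof.* We use the following consequence of [21, Theorem 3.1]. Let $\mathcal A$ be a set of matrices with Frobenius norms at most $\phi$, operator norms at most $\chi/\sqrt d$, and Talagrand functional $\gamma_2(\mathcal A,\|\cdot\|)\le\chi$. Then for a standard normal vector $g$, with probability $1-2e^{-\Omega(d)}$,

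$$\sup_{M\in\mathcal A}\big||Mg|^2-\|M\|_F^2\big|\le C\chi(\chi+\phi).\tag{10}$$

The unit Frobenius ball of $k\times d$ matrices has operator-norm entropy at most $C\min\{d/t^2,\ kd\log(3/t)\}$ at scale $t\le1$. This follows from the dual Sudakov and volume bounds. By Dudley's integral, every subset of the ball of radius $r$ has $\gamma_2\lesssim r\sqrt d\,L$.

Expand $F(D+\Delta)-F(D)=\sum_{j=1}^pF_j(\Delta)$ into homogeneous terms.

*The linear term.* We have $F_1(\Delta)=\mathcal LT$, where $\mathcal L$ is the sum of the $p$ tensor products with one factor $\Delta$ and all other factors $D$. Take $\|\Delta\|_F=1$ and put $M=\Delta D^\top$. Then

$$\mathbb E\|\mathcal LT\|_F^2=\sum_{\pi\in\mathfrak S_p}\operatorname{tr}(\pi\mathcal L\mathcal L^\top),\qquad \mathcal L\mathcal L^\top=\sum_i(\Delta\Delta^\top)_i+\sum_{i\ne i'}M_i(M^\top)_{i'},$$

where subscripts indicate the tensor factor.

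The identity permutation contributes $pk^{p-1}+p(p-1)k^{p-2}(\operatorname{tr}M)^2\ge pk^{p-1}$. Any other permutation has at most $p-1$ cycles. It contributes $O(k^{p-2})$, because $\|M\|_F\le1$ and $(\operatorname{tr}M)^2\le k$.

Apply (10) with $\phi\lesssim k^{(p-1)/2}$ and $\chi=C\sqrt d\,L=o(k^{(p-1)/2})$. This gives, for all $\Delta$,

$$\|F_1(\Delta)\|_F\ge k^{(p-1)/2}\|\Delta\|_F.\tag{11}$$

*The higher terms.* Since $T$ is symmetric,

$$\|F_j(\Delta)\|_F\le\binom pj\big\|(\Delta^{\otimes j}\otimes D^{\otimes(p-j)})T\big\|_F.$$

On $\{\|\Delta\|\le2\}$, the map $\Delta\mapsto\Delta^{\otimes j}\otimes D^{\otimes(p-j)}$ is $O(1)$-Lipschitz in operator norm. So (10) gives, uniformly over $\|\Delta\|\le2$ and $\|\Delta\|_F\le r$,

$$\|F_j(\Delta)\|_F\lesssim r^jk^{(p-j)/2}+r\sqrt d\,L.$$

Take a union bound over $r=1,2,4,\dots$ up to $\sqrt k$, and use homogeneity when $\|\Delta\|_F<1$. For small enough $\varepsilon_0$, every $\Delta$ in the statement then satisfies

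$$\sum_{j\ge2}j\|F_j(\Delta)\|_F\le(C\varepsilon_0+o(1))\,k^{(p-1)/2}\|\Delta\|_F\le\tfrac14\|F_1(\Delta)\|_F.$$

Finally,

$$\langle\nabla f(Q),\Delta\rangle=\Big\langle\sum_jF_j(\Delta),\sum_jjF_j(\Delta)\Big\rangle\ge\tfrac7{16}\|F_1(\Delta)\|_F^2,$$

and (11) completes the proof. ∎

### 7.4 Final Pieces

The penalty is even in $Q$, so we may assume that (9) holds with $+D$. On $\{\|Q\|\le1\}$ we have $\|\nabla f(Q)\|_F\le d^C\|\Delta\|_F$, and sampling changes the gradient by at most $d^C\xi$.

Take the step size $\beta=d^{-3C}$. By Lemma 6 and nonexpansiveness of the projection, one step gives

$$\|\Delta_{\mathrm{new}}\|_F\le(1-\beta/4)\|\Delta\|_F+\beta d^C\xi.$$

The iterates thus stay in the region of Lemma 6, and they reach error $5d^C\xi$ after $d^{O(1)}$ steps.

The third-moment residual is then at most $d^{O(1)}\xi$ for the correct sign. For the wrong sign it is $2\|S_3\|_F-o(1)$, which exceeds $1$ with probability $1-o(1)$. Taking $\xi$ small enough proves (a). ∎

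## 8 Proof of Theorem 2(b) and (c)

The advantage depends on the overlap $U=DD'^\top$ of two independent copies of $D$. This is distributed as the $k\times k$ corner of a Haar orthogonal matrix. We first control the traces of all its powers at once.

### 8.1 Traces of the overlap matrix

**Lemma 7.** *If $\kappa\ge100$, then $\zeta\triangleq\sup_{m\ge1}|\operatorname{tr}U^m|$ has sub-Gaussian norm $O(L^2/\sqrt\kappa)$.*

*Proof.* We first show that $0\le\mathbb E\operatorname{tr}U^m\le1/\kappa$, by a standard computation (compare [24]). For odd $m$, the mean vanishes by symmetry.

For even $m$, let $P_0$ project onto the first $k$ coordinates. Let $\mathcal I$ project onto the $O(d)$-invariant tensors of order $m$, and let $\tau$ be an $m$-cycle. Then

$$\mathbb E\operatorname{tr}U^m=\operatorname{tr}(\tau\,\mathcal IP_0^{\otimes m}\mathcal I).$$

The invariant tensors are spanned by perfect matchings. As an $\mathfrak S_m$-module they therefore form a multiplicity-free sum of irreducibles whose diagrams have even rows [23, VII.2]. The operator $\mathcal IP_0^{\otimes m}\mathcal I$ commutes with $\mathfrak S_m$, so it is scalar on each irreducible.

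The character of $\tau$ vanishes except on hooks, and the only hook with even rows is the trivial representation. That component is spanned by $\mathbb Eg^{\otimes m}$ for a standard normal $g$. Hence

$$\mathbb E\operatorname{tr}U^m=\frac{\mathbb E|P_0g|^m}{\mathbb E|g|^m}=\mathbb E\Big(\frac{|P_0g|}{|g|}\Big)^m\le\frac kd.$$

Since $k<d$, we may take $U$ to be a corner of a Haar matrix in $SO(d)$. On this group, a function that is $\lambda$-Lipschitz in Frobenius norm has centered sub-Gaussian norm $O(\lambda/\sqrt d)$ [22, Theorem 5.17]. The function $\operatorname{tr}U^m$ is $m\sqrt k$-Lipschitz, so its sub-Gaussian norm is $O(m/\sqrt\kappa)$. Summing over $m\le10L$ gives $O(L^2/\sqrt\kappa)$.

For $m>10L$, the singular values $\sigma_i\le1$ of $U$ give

$$|\operatorname{tr}U^m|\le\sum_i\sigma_i^m\le d^{-1}+4\sum_i(\sigma_i-\tfrac12)_+.$$

The last sum is $\sqrt k$-Lipschitz. Write $U=G_1(G^\top G)^{-1/2}$, where $G$ is a $d\times k$ Gaussian matrix with top block $G_1$. Gaussian singular value bounds and $\kappa\ge100$ give $\|U\|\le\frac12$ with probability $1-e^{-\Omega(d)}$. The sum thus has mean at most $ke^{-\Omega(d)}$, and its sub-Gaussian norm is $O(1/\sqrt\kappa)$. ∎

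### 8.2 The low-degree advantage

Suppose two standard normal vectors are independent under $\mathbb Q$. Under $\mathbb P$, suppose they are jointly normal given a random cross-covariance $K$.

Given $K$, the correlations between their orthonormal Hermite polynomials of degree $m$ are the entries of $\operatorname{Sym}^mK$, and different degrees are uncorrelated. By Parseval's identity, with $K'$ an independent copy of $K$,

$$\mathsf{Adv}_N^2=\mathbb E\,\Phi,\qquad\Phi\triangleq\sum_{0\le m\le N/2}\operatorname{tr}\operatorname{Sym}^m(KK'^\top).\tag{12}$$

We also use the formal identity $\sum_mt^m\operatorname{tr}\operatorname{Sym}^mM=\exp(\sum_it^i\operatorname{tr}M^i/i)$. It implies

$$\sum_{m=0}^N|\operatorname{tr}\operatorname{Sym}^mM|\le\exp\Big(\sum_{i=1}^N|\operatorname{tr}M^i|/i\Big).\tag{13}$$

In our setting, $KK'^\top=\rho^2\bigoplus_{j=3}^p\operatorname{Sym}^jU$. This is a contraction on a space of dimension $d^{O(1)}$, so $\log|\Phi|\le CNL$.

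Each $\operatorname{tr}\operatorname{Sym}^j(U^i)$ is an average of products of between $1$ and $j$ traces of powers of $U$. Since $\log N\lesssim L$, (13) gives the second bound $\log|\Phi|\le C\rho^2L(\zeta+\zeta^p)$.

To combine the two bounds, note that

$$\min\{\rho^2\zeta^p,N\}\le\rho^{4/p}N^{1-2/p}\zeta^2=(N/\Lambda)^{1-2/p}\kappa\zeta^2.$$

Put $\zeta_0=\sqrt\kappa\,\zeta/L^2$, which has sub-Gaussian norm $O(1)$ by Lemma 7. As $N\le\Lambda$ and $1-2/p\ge1/2$, we obtain

$$\log|\Phi|\le C\,\frac{\rho^2L^3}{\sqrt\kappa}\,\zeta_0+CL^5(N/\Lambda)^{1/2}\zeta_0^2.$$

We may assume $N\ge1$, so that $\Lambda\ge L^{13}$. Also $\rho^2/\sqrt\kappa\le\Lambda^{-1/4}$. Both coefficients therefore tend to zero, and $\mathbb E\Phi\le1+o(1)$.

### 8.3 From learning to testing

Given the tensors, we can sample both canonical distributions by rejection from $\mathcal N(0,(1+1/d)I)$. The density ratios are bounded by a constant with probability $1-o(1)$ under either hypothesis.

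Run the weak learner on these samples, and project the linear part of its output onto $\{\|Q\|\le1\}$. Under $\mathbb P$, we obtain $\min_\pm\|Q\mp D\|_F^2\le(1-\varepsilon+o(1))k$. Hence

$$|\langle Q,D\rangle|\ge\varepsilon k/3.\tag{14}$$

For a fixed contraction $Q$, the statistic $\langle S,Q^{\otimes p}T\rangle$ has mean zero under $\mathbb Q$. Under $\mathbb P$, given $D$, its mean is $\rho(\langle Q,D\rangle^p+O(k^{p-1}))$. In both cases it is a Gaussian quadratic form with Frobenius norm $O(k^{p/2})$ and operator norm $O(1)$.

Apply the Hanson–Wright inequality on a $d^{-C}$-net of the contractions, which has size $\exp(O(kdL))$. With probability $1-o(1)$, the deviation from the mean is, uniformly in $Q$,

$$O\big(k^{p/2}\sqrt{kdL}+kdL\big)=o(\rho k^p).$$

Thresholding the statistic at $\rho(\varepsilon k/3)^p/2$ therefore gives a test with vanishing error. This proves (b).

### 8.4 The statistical limit

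Let $\widetilde S_j=S_j+\tau Z_j'$, where the $Z_j'$ are fresh standard Gaussian tensors and $\tau$ is a small inverse power of $d$. The canonical laws built from $(S_j)$ and $(\widetilde S_j)$ differ by $O(\delta\tau\sum_j\|Z_j'\|_F)$ in total variation. So, for small enough $\tau$, any given polynomial number of samples can be simulated from $(\widetilde S_j,T_j)_j$ with error $o(1)$.

The $T_j$ are independent of $D$, and the $\widetilde S_j$ have $O(k^p)$ coordinates in total. Comparing their conditional law with their marginal law bounds the mutual information:

$$I\big(D;(\widetilde S_j,T_j)_j\big)\lesssim k^p\log\frac{1+\tau^2}{1+\tau^2-\rho^2}\lesssim\rho^2k^p\log(1/\tau)=o(kd).$$

For a fixed contraction $Q$, concentration on $SO(d)$ shows that (14) has probability at most $2\exp(-\Omega(\varepsilon^2kd))$. By Fano's inequality, any estimator achieves (14) with probability at most $(o(kd)+\log2)/\Omega(\varepsilon^2kd)=o(1)$. Weak learning implies (14), so (c) follows. ∎

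## 9 Proof of Theorem 3

Rescale so that $\|S\|_F^2=k^s$. Let $S'$ be the flattening of $(D^\top)^{\otimes p}S$, acting on the $x$-registers. The spread constraints give $\langle S^2\rangle_\Psi=1$ and $\langle S'^2\rangle_\Psi\le1$. By Cauchy–Schwarz they also give

$$|\langle S\otimes E\rangle_\Psi|\le k^{-s}\|S\|_F\|E\|_F\le\eta.$$

By Lemma 5 and Markov's inequality, $\sup_{\mathcal K_\ell}|\langle S\otimes W\rangle_\Psi|\le\eta$ with probability at least $1-C\eta$.

On this event, compare the maximizer with $\Psi^*$, for which $\langle S\otimes S'\rangle_{\Psi^*}=1$. We get $\langle S\otimes S'\rangle_\Psi\ge1-4\eta$, and so $\|(S-S')\Psi^{1/2}\|_F^2\le8\eta$. Another application of Cauchy–Schwarz yields

$$\|S\Psi S-S'\Psi S'\|_1\le2\sqrt{8\eta}.\tag{15}$$

Let $R$ be the $s$ registers on which $S'$ acts. The marginal of $S'\Psi S'$ on $R$ is $S'\Psi_RS'\preceq k^{-s}S'^2$. The right side has trace $1$, and by (15) the left side has trace at least $1-2\sqrt{8\eta}$. The two sides are therefore within $2\sqrt{8\eta}$ in trace norm.

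The marginal of $k^{-s}S'^2$ on the first register is $D^\top\Gamma D$. Partial traces contract the trace norm, so

$$\|\widehat\Gamma-D^\top\Gamma D\|_1\le\eta'\triangleq4\sqrt{8\eta}.$$

For the second claim, put $P_D=D^\top D$. Since $\widehat P$ captures the most trace of $\widehat\Gamma$ among projectors of rank $k$,

$$\frac\gamma k\operatorname{tr}\big[P_D(I-\widehat P)\big]\le\operatorname{tr}\big[\widehat\Gamma(I-\widehat P)\big]+\eta'\le\operatorname{tr}\big[\widehat\Gamma(I-P_D)\big]+\eta'\le2\eta'.$$

The result follows from $\|\widehat P-P_D\|_F^2=2\operatorname{tr}[P_D(I-\widehat P)]$. ∎

## 10 Proof of Proposition 4

We may assume $N\ge1$, so that $\kappa\ge L^9$. Apply (12) with $K=\rho\,\Pi\otimes D$. The expectation of the $m$-th term is $\|\mathbb E\operatorname{Sym}^mK\|_F^2$, which increases with $\rho$. We may thus take $\rho=1$.

After averaging over the permutations, $\Phi$ is the trace of $U$ on the polynomials of degree at most $N/2$ in $n$ vectors of $\mathbb R^k$ that are invariant under permuting the vectors. This space has a basis indexed by multisets of nonconstant monomials. Its dimension is at most $d^{CN}$ for every $n$, so $\log|\Phi|\le CNL$.

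The space is also a direct sum of spaces $\bigotimes_{j\ge1}\operatorname{Sym}^{m_j}(\operatorname{Sym}^j\mathbb R^k)$, one for each sequence with $\sum_jjm_j\le N/2$ and $\sum_jm_j\le n$. Using (13) twice,

$$\log|\Phi|\le\sum_{i=1}^N\frac1i\sum_{j=1}^N|\operatorname{tr}\operatorname{Sym}^j(U^i)|\le CL\,(e^{CL\zeta}-1).$$

Use this bound when $\zeta\le1/L$, and the dimension bound otherwise. Together they give

$$\log|\Phi|\le CL^2\zeta+CNL^3\zeta^2=C\frac{L^4}{\sqrt\kappa}\,\zeta_0+C\frac{NL^7}{\kappa}\,\zeta_0^2.$$

Both coefficients tend to zero, so Lemma 7 gives $\mathsf{Adv}_N^2=\mathbb E\Phi\le1+o(1)$. ∎
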